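# Uniqueness and global optimality of driving strategies for a fleet of power-limited trains on level track subject to energy consumption constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rail operator that caps its electricity use at peak times must share the permitted energy among its trains without changing the timetable. Howlett, Kapsis and Pudney derived driving strategies for this problem from the Pontryagin conditions. We determine when those conditions guarantee a global optimum. The trains run on level track, each with a constant limit on tractive power and a smooth resistance $r(v)$ such that $r(0)>0$ and $vr(v)$ is strictly convex and superlinear. If $vr'(v)$ is nondecreasing, as it is for the Davis formula, then every feasible problem has exactly one optimal strategy and the conditions are sufficient. If the timetable also has slack, they are necessary and we obtain the form of every optimal strategy. If in addition the caps are positive, an alternating iteration converges to the optimum from any starting point. For every other resistance in the class, both uniqueness and sufficiency fail for some fleet of two identical trains.

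*MSC 2020:* 49K15, 49M29, 90C25.

*Key words and phrases:* train control, energy consumption constraints, sufficient conditions, hidden convexity.

## 1. Introduction

A cap on the energy drawn by a fleet during a peak period couples journeys that would otherwise be planned separately. Howlett, Kapsis and Pudney [4] showed that the Pontryagin conditions express this coupling through one weight for each time interval, common to all trains. These are necessary conditions for a nonlinear control problem, and by themselves they do not exclude a cheaper strategy of a different shape. In this paper we find the exact property of the resistance law that excludes such strategies for power-limited trains on level track.

### 1.1. Application

An operator who is offered a payment for reducing peak consumption needs to know the least cost of complying. A sufficient condition shows that a computed strategy attains this cost. Short intervals and tight caps also call for strategies in which a train never settles at a steady speed during a restricted interval. Such strategies are not among the cases listed in [4].

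### 1.2. Preliminary problem description

Trains $\mathfrak T_1,\ldots,\mathfrak T_m$ run on separate level tracks. They may differ in mass, power, resistance, braking, distance and timetable. The planning period is divided at times $0=t_0<t_1<\cdots<t_{n+1}=T$, and the fleet may use at most $\mathcal Q_k$ joules during $(t_k,t_{k+1})$. We seek the strategy that completes every journey on time with the least total energy.

### 1.3. Summary of the main results

We use the model of Section 4. The decisive condition on the resistance is

$$
v\,r'(v)\ \text{ is nondecreasing on }(0,\infty). \tag{R}
$$

It holds whenever $r$ is convex, and so for the Davis formula $r_0+r_1v+r_2v^2$. We say that the timetable has *slack* if all trains could simultaneously exceed their required distances within the allowed times and energies. For the traction bound $H_a(v)=A/v$ we prove the following.

- Under (R), the greatest distance that a train can cover with a given power input is a concave functional of that input (Theorem 1).
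- Under (R), a feasible problem has a unique optimum. The Pontryagin conditions are sufficient, and they are necessary if there is slack (Theorem 2).
- Under (R) and with slack, each train uses at most three phases on each interval before its final braking (Theorem 3).
- If $r$ violates (R), there is a problem with two identical trains in which the conditions are not sufficient and the optimum is not unique (Theorem 4).
- Under (R), with slack and positive caps, alternate adjustment of driving speeds and weights converges to the optimum (Theorem 6).

Theorem 5 treats other traction curves. If $r$ is convex and $vH_a(v)$ is concave and nondecreasing, then a strategy of the form described in [4] that satisfies the constraints and complementary slackness is the unique global optimum.

### 1.4. Structure of the paper

Section 2 lists the notation and Section 3 discusses earlier work. Section 4 expresses the train model in terms of power. Section 5 contains the control problem, the theorems and their proofs, and two examples. Section 6 concludes.

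## 2. Notation

We use SI units. For train $\mathfrak T_j$ we write

- mass $M_j$, distance $X_j>0$, timetable $[a_j,b_j]\subset[0,T]$,
- position $x_j$, speed $v_j$, kinetic energy per unit mass $K_j=v_j^2/2$,
- tractive power per unit mass $p_j$, with upper bound $A_j>0$,
- braking force per unit mass $u_{j,b}$, with upper bound $H_{j,b}(v)$,
- resistance per unit mass $r_j(v)$, with $\varphi_j(v)=vr_j(v)$ and $\psi_j(v)=v^2r_j'(v)$.

When an argument concerns one train we omit $j$ and write its timetable as $[0,T]$. Controls that agree almost everywhere are identified.

## 3. Literature review

For a single train without interval energy constraints the theory is well developed, and includes existence and uniqueness on tracks with gradients. See Khmelnitsky [7] and Albrecht *et al.* [1]. That work uses position as the independent variable, which is poorly suited to constraints tied to clock time. Ambrus *et al.* [2] survey algorithms for railways with a constrained power supply.

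Convex formulations are known for related problems. Lu *et al.* [8] study a convex relaxation of a single-train problem discretized in position. Moehle [10] gives a convex formulation for an energy-limited vehicle, and we share his use of kinetic energy and power as functions of time. A direct relaxation of the equation of motion in these variables is convex when the resistive power is convex in $K$. For a train this fails near rest, where the resistive power behaves like $r(0)\sqrt{2K}$. Theorem 1 rests instead on a bound for the adjoint variable that holds along every trajectory.

We also use three classical ideas. They are the most rapid approach argument [12] in Theorem 3, Arrow's method for proving sufficiency [11] in Theorem 5, and dual coordinate ascent [13] in Theorem 6.

### 3.1. Optimal driving strategies subject to energy consumption constraints

Howlett *et al.* [5] found necessary and sufficient switching conditions for one train within a restricted class of strategies. Better strategies from a wider class were found in [3]. Kapsis *et al.* [6] studied fleets using simplified train models.

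The closest work is [4]. It shows that the holding speed $V_{j,k}$ of train $\mathfrak T_j$ on $(t_k,t_{k+1})$ satisfies

$$
1+w_k=\varphi'(V_j)/\varphi'(V_{j,k}), \tag{1}
$$

where $V_j$ is the unconstrained driving speed and $w_k\ge0$ does not depend on the train. It then constructs strategies with a *speedhold* phase on every interval, and suggests computing them by adjusting speeds and weights alternately. The necessary conditions in [4] allow a general traction bound, while the transition speeds, energy formulae and examples use $H_a(v)=A/v$. That paper does not prove existence, uniqueness, sufficiency or convergence of the iteration, and we know of no proof elsewhere.

## 4. The basic train model

We assume that $r$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $r(0)>0$. As in [4], $\varphi$ is strictly convex and $r(v)\to\infty$ as $v\to\infty$. It follows that $r'>0$ on $(0,\infty)$ and that $\varphi'$ increases continuously from $r(0)$ to $\infty$. The bound $H_b$ is continuous and positive on $[0,\infty)$. Condition (R) is assumed only where stated.

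Except in Section 5.7 we take $H_a(v)=A/v$. The motion on level track is then

$$
\dot x=v,\qquad \dot K=p-u_bv-\varphi(v),\qquad 0\le p\le A,\qquad 0\le u_b\le H_b(v). \tag{2}
$$

A *journey* is an absolutely continuous solution with $v\ge0$, $x(0)=0$ and $v(0)=v(T)=0$.

**Remark 1.** Unlike [4] we allow a train to stand still, since a tight cap may force it to wait. An optimal strategy without stops is also optimal in the smaller class.

### 4.1. The journey generated by a power input

Let $\mathcal P$ be the set of measurable functions $p:[0,T]\to[0,A]$. It is convex, and it is compact and metrizable in the weak\* topology. For $p\in\mathcal P$ let $(x^p,v^p)$ solve (2) from rest with $u_b=0$ and no terminal condition. We call $v^p$ the *free-running speed*.

The function $p-\varphi(\sqrt{2K})$ is continuous and decreasing in $K$, and nonnegative at $K=0$. Hence $v^p$ exists, is unique, and bounds the speed of every journey with power $p$. The functions $K$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and uniqueness, $v^p$ depends continuously on $p$ in the uniform norm. The same holds if the initial speed is also varied.

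The time needed to brake to rest from speed $v$ is

$$
\Theta(v)=\int_0^v\frac{ds}{H_b(s)+r(s)}.
$$

Define the *braking curve* by $\beta(t)=\Theta^{-1}(T-t)$, with $\beta(t)=\infty$ if $T-t\ge\Theta(\infty)$. Where $v>0$ we have

$$
\frac{d}{dt}\,[t+\Theta(v)]=\frac{p/v+H_b(v)-u_b}{H_b(v)+r(v)}\ge0.
$$

Also $t+\Theta(v)\ge t$, with equality at the zeros of $v$. Thus $t+\Theta(v)$ is nondecreasing along every solution, and strictly increasing if $u_b=0$. Every journey therefore satisfies $v\le\beta$. Moreover there is a unique *braking time* $\tau=\tau(p)\in(0,T]$ such that $v^p<\beta$ before $\tau$ and $v^p>\beta$ after $\tau$. It depends continuously on the free-running speed.

The journey *generated by* $p$ uses power $p$ until time $\tau$ and *maximum brake* afterwards. Its length is

$$
D(p)=\int_0^T\min\{v^p,\beta\}\,dt=\min_{0\le\sigma\le T}\Big[x^p(\sigma)+\int_\sigma^T\beta\,dt\Big], \tag{3}
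$$

and the minimum is attained at $\sigma=\tau(p)$. The functional $D$ is continuous on $\mathcal P$. Any journey with power $p$ has $v\le\min\{v^p,\beta\}$. Its length is therefore at most $D(p)$, with equality only for the generated journey.

## 5. The optimal control problem

A *strategy* consists of one journey for each train. We put $p_j=0$ outside $[a_j,b_j]$ and write $\boldsymbol p=(p_1,\ldots,p_m)$. The brake setting of a standing train is disregarded.

**Problem 1.** Find a strategy with journey lengths $X_1,\ldots,X_m$ that minimizes

$$
J(\boldsymbol p)=\sum_{j=1}^mM_j\int_0^Tp_j\,dt
$$

subject to

$$
E_k(\boldsymbol p)=\sum_{j=1}^mM_j\int_{t_k}^{t_{k+1}}p_j\,dt\le\mathcal Q_k,\qquad k=0,\ldots,n.
$$

Here $\mathcal Q_k\ge0$. An unrestricted interval is represented by a large value of $\mathcal Q_k$.

### 5.1. The adjoint variable

Fix a free-running speed $v$ and a terminal time $\sigma$. If $t<\sigma$ and $v(t)>0$, let $\sigma_t$ be the first zero of $v$ in $(t,\sigma]$, or $\sigma$ if there is none. Put

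$$
\zeta(t)=\int_t^{\sigma_t}\frac{G(t,s)}{v(s)}\,ds,\qquad G(t,s)=\exp\Big(-\int_t^s\frac{\varphi'(v)}{v}\,du\Big). \tag{4}
$$

Put $\zeta(t)=1/r(0)$ if $t<\sigma$ and $v(t)=0$, and put $\zeta(t)=0$ if $t\ge\sigma$. Since $G/v=-\partial_sG/\varphi'(v)$, we have $0<\zeta\le1/r(0)$ on $[0,\sigma)$. If $v>0$ on $(0,\sigma]$, then on this interval $\zeta$ is simply the solution of

$$
v\dot\zeta=\zeta\varphi'(v)-1,\qquad \zeta(\sigma)=0. \tag{5}
$$

We write $\zeta^p$ when $v=v^p$ and $\sigma=\tau(p)$.

The equations are singular at $v=0$, so we shall use a regularization. Given $p_0,p_1\in\mathcal P$, let $h=p_1-p_0$ and $p_\theta=p_0+\theta h$ for $\theta\in[0,1]$. Let $v_{\theta,\epsilon}$ be the free-running speed with power $p_\theta+\epsilon$ and $K(0)=\epsilon>0$. For fixed $\epsilon$ it is bounded away from zero and is $C^2$ in $\theta$. The variations $y=\partial_\theta K$ and $z=\partial_\theta^2K$ vanish at $t=0$ and satisfy

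$$
\dot y=h-\frac{\varphi'}{v}\,y,\qquad \dot z=-\frac{\varphi'}{v}\,z-\frac{v\varphi''-\varphi'}{v^3}\,y^2. \tag{6}
$$

The next lemma says that $\zeta^p(t)$ is the distance gained per unit of additional energy at time $t$. It does not require (R).

**Lemma 1.** *For all $p_0,p_1\in\mathcal P$,*

$$
\lim_{\theta\downarrow0}\frac{D(p_\theta)-D(p_0)}{\theta}=\int_0^T\zeta^{p_0}h\,dt.
$$

*Proof.* Let $D_\epsilon(\theta)=\int_0^T\min\{v_{\theta,\epsilon},\beta\}\,dt$. For small $\epsilon$ the two curves meet at exactly one time. Let $\zeta_{\theta,\epsilon}$ be the adjoint variable with this terminal time. We have $\partial_\theta v=y/v$, while (5) and (6) give $d(\zeta y)/dt=\zeta h-y/v$. Hence

$$
D_\epsilon'(\theta)=\int_0^T\zeta_{\theta,\epsilon}\,h\,dt.
$$

It suffices to show that $\zeta_{\theta,\epsilon}\to\zeta^{p_0}$ almost everywhere along every sequence $(\theta_i,\epsilon_i)\to(0,0)$. Bounded convergence then gives the joint limit of $D_\epsilon'(\theta)$, and the lemma follows by integrating in $\theta$ and letting $\epsilon\downarrow0$.

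Along such a sequence $v_i\to v=v^{p_0}$ uniformly and $\tau_i\to\tau$. Convergence is clear for $t>\tau$. For $t<s<\tau$ and large $i$,

$$
\zeta_i(t)=\int_t^s\frac{G_i(t,u)}{v_i(u)}\,du+G_i(t,s)\zeta_i(s). \tag{7}
$$

Because $\dot v\ge-r(v)$, we have $v(u)\le C(u_0-u)$ to the left of any zero $u_0$. The integral of $1/v$ therefore diverges there.

**Case 1: $v>0$ on $[t,\tau]$.** We pass to the limit directly in (4).

**Case 2: $v(t)>0$ and $v(\sigma_t)=0$.** In (7) let $i\to\infty$ and then $s\uparrow\sigma_t$. The last term disappears because $\zeta_i$ is uniformly bounded and $G(t,s)\to0$.

**Case 3: $v(t)=0$.** Except for countably many such $t$, every interval $(t,s)$ contains a zero of $v$. Fatou's lemma then gives $G_i(t,s)\to0$. The first term in (7) is the integral of $1/\varphi'(v_i)$ against a positive measure of mass $1-G_i(t,s)$. All limit points of $\zeta_i(t)$ thus lie between $1/\varphi'(\max_{[t,s]}v)$ and $1/r(0)$. Let $s\downarrow t$. $\Box$

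### 5.2. Concavity of the distance

**Theorem 1.** *Assume (R). Then $p\mapsto x^p(\sigma)$ is concave on $\mathcal P$ for every $\sigma$, and so is $D$. If $\bar p=(p_0+p_1)/2$ and $p_0\ne p_1$ on a subset of $[0,\tau(\bar p)]$ of positive measure, then*

$$
D(\bar p)>\tfrac12[D(p_0)+D(p_1)]. \tag{8}
$$

*Proof.* Fix $\sigma$ and let $f_\epsilon(\theta)=\int_0^\sigma v_{\theta,\epsilon}\,dt$. Let $\zeta$ solve (5) for $v=v_{\theta,\epsilon}$. We have

$$
\partial_\theta^2v=\frac zv-\frac{y^2}{v^3},\qquad \frac{d}{dt}(\zeta z)=-\frac zv-\zeta\,\frac{v\varphi''-\varphi'}{v^3}\,y^2.
$$

Since $\zeta z$ vanishes at both ends and $v\varphi''-\varphi'=v(vr')'-r$, it follows that

$$
f_\epsilon''(\theta)=-\int_0^\sigma\big[q+\zeta\,v\,(vr')'\big]\frac{y^2}{v^3}\,dt,\qquad q=1-\zeta\,r(v). \tag{9}
$$

The key point is that $q$ is positive whatever the power input. From (2) and (5),

$$
v\dot q=rq-\zeta r'\,(p_\theta+\epsilon),\qquad q(\sigma)=1.
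$$

Therefore

$$
q(t)=e^{-\int_t^\sigma r/v}+\int_t^\sigma e^{-\int_t^sr/v}\,\frac{\zeta r'\,(p_\theta+\epsilon)}{v}\,ds>0. \tag{10}
$$

By (R) we obtain $f_\epsilon''\le0$. The limit $f(\theta)=x^{p_\theta}(\sigma)$ is thus concave. By (3), $D$ is a minimum of concave functionals and so is concave.

For strictness, suppose that $\Omega=\{t<\sigma:h(t)\ne0\}$ has positive measure. On $\Omega$ we have $\bar p>0$. Almost everywhere on the zero set of $v^{\bar p}$ we have $\dot K=0$, and hence $\bar p=0$. So there is a compact interval $I\subset(0,\sigma)$ on which $v^{\bar p}>0$ and which meets $\Omega$ in positive measure. Divide $I$ into consecutive intervals $I_1,I_2,I_3$, each meeting $\Omega$ in positive measure.

The following bounds are uniform for $(\theta,\epsilon)$ near $(1/2,0)$.

- The speed is bounded above and away from zero on $I$.
- The contribution of $I_3$ to (4) bounds $\zeta$ away from zero on $I_2$.
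- Since $p_\theta\ge\bar p/2$, the contribution of $I_2$ to (10) bounds $q$ away from zero on $I_1$.
- Choose a $C^1$ function $\chi$ supported in the interior of $I_1$ with $\int\chi h\,dt=1$. By (6), $\int(\chi\varphi'/v-\dot\chi)\,y\,dt=1$. This bounds $\int_{I_1}y^2\,dt$ away from zero.

By (9), $f_\epsilon''$ is at most a fixed negative constant on a fixed neighbourhood of $1/2$. The concave function $f$ is therefore not affine, and $f(1/2)>[f(0)+f(1)]/2$. Taking $\sigma=\tau(\bar p)$ and using (3) gives (8). $\Box$

### 5.3. The weighted cost function

For $\boldsymbol\kappa=(\kappa_j)\ge\boldsymbol0$ and $\boldsymbol w=(w_k)\ge\boldsymbol0$ define, on $\prod_j\mathcal P_j$,

$$
\mathcal J(\boldsymbol p)=J(\boldsymbol p)+\sum_kw_k[E_k(\boldsymbol p)-\mathcal Q_k]+\sum_j\kappa_jM_j[X_j-D_j(p_j)].
$$

Write $c(t)=1+w_k$ on $(t_k,t_{k+1})$. Up to a constant, $\mathcal J$ is the sum of the separate terms $M_j[\int cp_j\,dt-\kappa_jD_j(p_j)]$. Put $\eta_j=\kappa_j\zeta^{p_j}$. Before the braking time this is the modified adjoint variable of [4], extended to journeys with stops. The Pontryagin switching rule is that, almost everywhere on $[a_j,b_j]$,

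$$
p_j=A_j\ \text{ where }\eta_j>c,\qquad p_j=0\ \text{ where }\eta_j<c. \tag{11}
$$

**Lemma 2.** *Assume (R) for every train. Then $\mathcal J$ has a unique minimizer $\boldsymbol p(\boldsymbol\kappa,\boldsymbol w)$. It is characterized by (11) and depends continuously on $(\boldsymbol\kappa,\boldsymbol w)$.*

*Proof.* A minimizer exists by compactness. By Theorem 1 and Lemma 1, $p_j$ minimizes its term if and only if $\int(c-\eta_j)(p-p_j)\,dt\ge0$ for all $p\in\mathcal P_j$. This is (11). In particular every minimizer vanishes after its braking time, and it vanishes everywhere if $\kappa_j=0$.

Suppose that $\kappa_j>0$ and that there are two minimizers. Their midpoint is also a minimizer, so both vanish after the braking time of the midpoint. They must then differ before that time, which contradicts (8). Continuity follows from compactness and uniqueness. $\Box$

### 5.4. Necessary and sufficient conditions

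We say that a feasible strategy satisfies the *Pontryagin conditions* if each journey is generated by its power $p_j$, and there are $\kappa_j>0$ and $w_k\ge0$ such that (11) holds and

$$
w_k[E_k(\boldsymbol p)-\mathcal Q_k]=0,\qquad k=0,\ldots,n. \tag{12}
$$

**Theorem 2.** *Assume (R) for every train and suppose that Problem 1 is feasible.*

1. *There is exactly one optimal strategy.*
2. *A feasible strategy that satisfies the Pontryagin conditions is the optimal strategy.*
3. *If the timetable has slack, the optimal strategy satisfies the Pontryagin conditions.*

*Proof.* Consider the problem

$$
\text{minimize }J(\boldsymbol p)\ \text{ over }\textstyle\prod_j\mathcal P_j\ \text{ subject to }D_j(p_j)\ge X_j,\quad E_k(\boldsymbol p)\le\mathcal Q_k. \tag{13}
$$

The powers of any feasible strategy are feasible for (13), and (13) has a minimizer by compactness. At a minimizer $p_j=0$ after $\tau(p_j)$, since that power could be removed without changing $D_j$. Also $D_j(p_j)=X_j$, since otherwise $p_j$ could be scaled down. The generated journeys are therefore feasible and optimal for Problem 1. Conversely, the powers of an optimal strategy minimize (13). They then satisfy $D_j(p_j)=X_j$, so the journeys are the generated ones. This paragraph has not used (R).

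By Theorem 1, (13) is a convex problem. If it had two minimizers, their midpoint $\bar{\boldsymbol p}$ would be another. Both would vanish after the braking times of $\bar{\boldsymbol p}$, so (8) would give $D_j(\bar p_j)>X_j$ for some $j$. This is impossible at a minimizer, and part 1 follows.

Suppose that $\boldsymbol p$ satisfies the Pontryagin conditions. For any $\boldsymbol p'$ feasible in (13), Lemma 2 and (12) give

$$
J(\boldsymbol p')\ge\mathcal J(\boldsymbol p')\ge\mathcal J(\boldsymbol p)=J(\boldsymbol p).
$$

This proves part 2.

For part 3, restrict (13) to powers that vanish on the intervals with $\mathcal Q_k=0$, and omit the constraints for those intervals. Slack provides powers with $D_j>X_j$ for every $j$. After multiplication by a factor slightly below one, they satisfy all remaining constraints strictly.

We use the multiplier theorem for convex problems [9, Section 8.3]. If finitely many convex inequality constraints can be satisfied strictly on a convex set, then a constrained minimizer of a convex function minimizes the Lagrangian on that set, for some nonnegative multipliers satisfying complementary slackness. Here each $\kappa_j$ is positive, because $\kappa_j=0$ would force $p_j=0$. Lemma 1 gives (11) on the intervals with $\mathcal Q_k>0$. On the others choose $w_k\ge\max_j\kappa_j/r_j(0)$. Then $\eta_j<c$ there, so (11) and (12) hold everywhere. $\Box$

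**Remark 2.** Uniqueness implies that identical trains with identical distances and timetables are driven identically. Convexity of (13) implies that the least cost $J_{\min}$ is a convex function of the caps. The proof of part 2 also gives

$$
J_{\min}(\boldsymbol{\mathcal Q}')\ge J_{\min}(\boldsymbol{\mathcal Q})+\sum_kw_k(\mathcal Q_k-\mathcal Q_k').
$$

Thus each further joule given up on interval $k$ adds at least $w_k$ joules to total consumption.

### 5.5. The optimal strategy for $\mathfrak T_j$

Given the multipliers, define $V_{j,k}$ by

$$
(1+w_k)\varphi_j'(V_{j,k})=\kappa_j,
$$

with $V_{j,k}=0$ if $(1+w_k)r_j(0)\ge\kappa_j$. When $V_{j,k}>0$ this is (1), with $\varphi_j'(V_j)=\kappa_j$.

**Theorem 3.** *Assume (R) for every train and suppose that the timetable has slack. On $[t_k,t_{k+1}]\cap[a_j,\tau(p_j)]$ the optimal journey of $\mathfrak T_j$ consists of the following phases, in order:*

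1. *coast or maximum acceleration, with the speed moving towards $V_{j,k}$;*
2. *speedhold at $V_{j,k}$, which means standing if $V_{j,k}=0$;*
3. *coast or maximum acceleration, with the speed moving away from $V_{j,k}$.*

*Any phase may be absent, and the third may begin before $V_{j,k}$ is reached.*

*Proof.* Write the interval as $[\alpha,\gamma]$ and put $V=V_{j,k}$. Replacing the speed on this interval by another unbraked profile with the same end values changes neither the later motion nor the braking time. The contribution of the interval to the weighted cost per unit mass is

$$
c\,[K(\gamma)-K(\alpha)]+\int_\alpha^\gamma[c\varphi(v)-\kappa v]\,dt.
$$

The integrand is strictly convex in $v\ge0$ and is least at $V$.

Let $v_c$ and $v_a$ be the coast and full-power curves that start at $(\alpha,v(\alpha))$. Let $\hat v_c$ and $\hat v_a$ be those that end at $(\gamma,v(\gamma))$. Extend $v_c$ and $\hat v_a$ by zero where they reach rest, and extend $\hat v_c$ by $+\infty$ if it blows up in backward time. If $v(\gamma)=0$, take $\hat v_c$ to be the coast curve that first stops at $\gamma$. The journey starts from rest, so its speed stays below $\varphi^{-1}(A)$ and the full-power curves rise. Comparison of solutions gives

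$$
v_-:=\max\{v_c,\hat v_a\}\le v\le v_+:=\min\{v_a,\hat v_c\},
$$

with equality at both ends.

The profile $\tilde v=\max\{v_-,\min\{V,v_+\}\}$ is made of finitely many coast, speedhold and full-power arcs. It is admissible, since it holds at $V$ only if $V\le v_+<\varphi^{-1}(A)$. At each time it is the unique minimizer of the integrand over $[v_-,v_+]$. The optimal strategy minimizes $\mathcal J$ by Theorem 2 and Lemma 2, so $v=\tilde v$.

The curve $v_-$ falls and then rises. Hence the set where $v_->V$ consists of at most an initial coast and a final acceleration. Similarly, the set where $v_+<V$ consists of at most an initial acceleration and a final coast. These two sets are disjoint, and $v=V$ outside them. $\Box$

### 5.6. The resistance condition cannot be weakened

Strict convexity of $\varphi$ does not imply (R). For $r(v)=1+v+28v/(1+v)$ we have $\varphi''=2+56/(1+v)^3>0$, but $(vr')'=-1/27$ at $v=2$.

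**Theorem 4.** *Let $r$ and $H_b$ be as in Section 4 and suppose that (R) fails. There is an instance of Problem 1 with slack, six intervals with positive caps, and two identical trains with identical distances and timetables, in which*

1. *some feasible strategy satisfies the Pontryagin conditions but is not optimal, and*
2. *every optimal strategy drives the two trains differently, so there are at least two optimal strategies.*

*Proof.* We first supply energy in three impulses and then approximate the impulses by short intervals.

**A coasting trajectory.** Choose $v_0>0$ at which $(vr')'<0$. Choose $U\in(0,v_0)$ so small that

$$
N(v)=\frac Uv+\frac{(v-U)(vr')'}{r(v)}
$$

is negative at $v_0$. Let $T$ be the time taken to coast from $v_0$ to $U$ and then brake to rest. Then $T>\Theta(v_0)$. During the coast, (5) gives $\zeta=(v-U)/\varphi(v)$, so the bracket in (9) equals $N(v)$. Choose $\ell>0$ such that $2\ell+\Theta(v_0)<T$ and $N(v(t))<0$ for $0\le t\le2\ell$.

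**Three impulses.** For $e=(e_0,e_1,e_2)$ near $e^*=(v_0^2/2,0,0)$, start from rest and let $K$ jump by $e_i$ at time $i\ell$. At other times the train coasts until it meets $\beta$, and then it brakes. Let $F(e)$ be the distance covered.

If the speed just after time $2\ell$ is $v$, the braking speed $U(v)$ solves

$$
\int_{U(v)}^v\frac{ds}{r(s)}+\Theta(U(v))=T-2\ell.
$$

It is $C^1$ by the implicit function theorem. The derivative of the remaining distance with respect to $K(2\ell+)$ is $(v-U(v))/\varphi(v)$, which equals $\zeta(2\ell)$ at $e^*$. Hence $F$ is $C^2$ near $e^*$.

Let $\Pi\subset\mathbb R^3$ be the plane of directions for which the first variation $y$ of $K$ at $e^*$ vanishes after time $2\ell$. For nonzero $h\in\Pi$ the function $y$ is not identically zero on $(0,2\ell)$. The second variation $z$ has no jumps. The calculation leading to (9) gives

$$
h^{\mathsf T}\nabla^2F(e^*)h=\int_0^{2\ell}\Big(\frac zv-\frac{y^2}{v^3}\Big)dt+\zeta(2\ell)z(2\ell)=-\int_0^{2\ell}N(v)\frac{y^2}{v^3}\,dt>0.
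$$

Fix $e$ with positive coordinates, so close to $e^*$ that $\nabla^2F(e)$ is positive definite on $\Pi$ and $2\ell+\Theta\big(\sqrt{2(e_0+e_1+e_2)}\big)<T$. The plane $\Pi$ contains a nonzero vector $h$ orthogonal to $\nabla F(e)$. If $h$ is small enough, then $e\pm h$ have positive coordinates and

$$
F(e+h)>F(e),\qquad F(e-h)>F(e). \tag{14}
$$

**The instance.** Take unit masses and divide $[0,T]$ at $\delta,\ \ell,\ \ell+\delta,\ 2\ell,\ 2\ell+\delta$. Define the *allowance* to be $e_i$ on the short interval $(i\ell,i\ell+\delta)$ and $\delta$ on each of the other three intervals. Let each $\mathcal Q_k$ be twice the allowance, and choose $A$ with $A\delta>\max_k\mathcal Q_k$.

Suppose that $p$ uses energies $e'\in\{e,e+h,e-h\}$ on the short intervals and at most $\delta$ on each of the others. The resistive loss on the short intervals is $O(\delta)$, and resistance never increases a difference in $K$. Outside the short intervals, the free-running value of $K$ therefore differs from its impulsive counterpart by $O(\delta)$. Thus $D(p)\to F(e')$ as $\delta\downarrow0$, uniformly in $p$ and $A$.

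By (14) we can fix $\delta<\ell/2$ so that every such input with $e'=e\pm h$ goes farther than every such input with $e'=e$. Inputs within the allowances have $K\le e_0+e_1+e_2+3\delta$, so we can also ensure that they have $\tau(p)>2\ell+2\delta$.

Let $p^*$ be any maximizer of $D$ within the allowances, and put $X_1=X_2=D(p^*)$. By Lemma 1, $p^*$ maximizes the linear functional $\int\zeta^{p^*}p\,dt$ over the same set. On the first $\delta$ seconds of each interval, $\zeta^{p^*}>0$ and $p^*$ is not identically $A$. Hence $p^*$ exhausts every allowance.

Let $\nu_k>0$ be the essential supremum of $\zeta^{p^*}$ on the part of interval $k$ where $p^*<A$. Then $p^*=A$ where $\zeta^{p^*}>\nu_k$. Also $p^*=0$ where $\zeta^{p^*}<\nu_k$, since otherwise moving power within the interval would increase the linear functional. In particular $p^*=0$ after its braking time. Put

$$
\kappa_1=\kappa_2=1/\min_k\nu_k,\qquad w_k=\kappa_1\nu_k-1.
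$$

The strategy $(p^*,p^*)$ satisfies the Pontryagin conditions, and its cost is $\sum_k\mathcal Q_k$.

Now give one train the energies $e+h$ and the other $e-h$, at constant power on each short interval and with no power elsewhere. The caps are respected and both trains exceed the required distance, so there is slack. Scaling these inputs down gives a feasible strategy of cost less than $\sum_k\mathcal Q_k$. This proves part 1.

An optimal strategy exists by the first paragraph of the proof of Theorem 2. If a feasible strategy gives both trains the same power $p$, then $p$ lies within the allowances and $D(p)\ge D(p^*)$. It is therefore a maximizer and exhausts every allowance. The strategy costs $\sum_k\mathcal Q_k$ and is not optimal. Exchanging the two trains in an optimal strategy now proves part 2. $\Box$

### 5.7. Speed-dependent power limits

In this subsection the bound $p\le A$ in (2) is replaced by $p\le P(v)=vH_a(v)$. We assume that $P$ is continuous, concave, nondecreasing and piecewise $C^1$. This includes the usual adhesion-limited traction curve $H_a(v)=\min\{A_0,A/v\}$.

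Let $L_V(v)=v\varphi'(V)-\psi(V)$ be the tangent to $\varphi$ at $V$. We say that a journey is of *speedhold type* for $(\kappa,\boldsymbol w)$ if it has the following properties. They hold for the journeys constructed in [4, Section 5.9].

- On each interval met by its timetable it has the phases of Theorem 3, and it reaches the speed $V>0$ defined by $c\varphi'(V)=\kappa$.
- It begins with maximum acceleration from rest. It ends by coasting from the last holding speed $V$ to $\psi(V)/\varphi'(V)$ and then using maximum brake.
- An acceleration away from a holding speed is followed by a coast in the next interval.
- The inequality $P(v)>\varphi(v)$ holds at every positive speed attained.
- The function $\eta$ given on acceleration, speedhold and coast phases respectively by

$$
\eta=c\,\frac{P(v)-L_V(v)}{P(v)-\varphi(v)},\qquad \eta=c,\qquad \eta=c\,\frac{L_V(v)}{\varphi(v)} \tag{15}
$$

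  is continuous on $(0,\tau]$, where $\tau$ is the braking time.

**Theorem 5.** *Suppose that every $r_j$ is convex and every $P_j$ is as above. If a feasible strategy consists of journeys of speedhold type with a common vector $\boldsymbol w\ge\boldsymbol0$ satisfying (12), then it is the unique optimal strategy.*

*Proof.* It suffices to show that each journey $(p^*,v^*)$ of the strategy uniquely minimizes $\int(cp-\kappa v)\,dt$ among all journeys of that train. Multiplying by the masses, summing and using (12) then gives the result.

By (15) and continuity, $\eta\ge c$ during acceleration, $0\le\eta\le c$ during coasting, and $\eta(\tau)=0$. Differentiating (15) gives, almost everywhere,

$$
v^*\dot\eta=\eta\varphi'(v^*)-\Lambda,\qquad \Lambda=\kappa+(\eta-c)^+P'(v^*).
$$

We first show that $Z=v^*\Lambda-\eta\varphi(v^*)$ is positive. Omitting the stars, (15) gives

$$
Z=c\,\psi(V)-(\eta-c)^+Y(v),\qquad Y(v)=P(v)-vP'(v).
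$$

The function $Y$ is nonnegative and nondecreasing. During acceleration we have $\eta-c=c(\varphi-L_V)/(P-\varphi)$.

**Case 1: coast or speedhold.** Here $Z=c\,\psi(V)>0$.

**Case 2: acceleration with $0<v<V$.** Strict convexity gives $\varphi(v)-L_V(v)<(1-v/V)\psi(V)$. The concave function $s\mapsto Y(v)+sP'(v)-\varphi(s)$ equals $Y(v)$ at $s=0$, and it is at least $P(V)-\varphi(V)>0$ at $s=V$. Evaluating it at $s=v$ gives $P(v)-\varphi(v)\ge(1-v/V)Y(v)$. Hence $(\eta-c)Y<c\,\psi(V)$.

**Case 3: acceleration with $v>V$.** The ratio $(\varphi-L_V)/v$ increases and the ratio $(P-\varphi)/v$ decreases, so $Z$ is nonincreasing. At the end of the phase $Z\ge\kappa v-\eta\varphi(v)$, because $P'\ge0$. By continuity the right-hand side is the value of $Z$ on the following coast, which is positive.

Now let $(p,v)$ be any journey and put $\Delta=v-v^*$. Before time $\tau$,

$$
cp\ge\eta p-(\eta-c)^+P(v)\ge\eta[\dot K+\varphi(v)]-(\eta-c)^+[P(v^*)+P'(v^*)\Delta],
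$$

with equality for $(p^*,v^*)$. Subtract that equality and integrate $\eta(\dot K-\dot K^*)$ by parts. The boundary term at $\tau$ is zero. The term at $0$ also vanishes, because $\eta=O(1/v^*)$ and $0\le v\le v^*$ during the initial acceleration. Using $K-K^*=v^*\Delta+\Delta^2/2$, we obtain

$$
\int_0^\tau[c(p-p^*)-\kappa\Delta]\,dt\ge\int_0^\tau\Big\{\eta[\varphi(v)-L_{v^*}(v)]+[\Lambda-\eta\varphi'(v^*)]\frac{\Delta^2}{2v^*}\Big\}dt.
$$

Convexity of $r$ gives

$$
\varphi(v)\ge v[r(v^*)+r'(v^*)\Delta]=L_{v^*}(v)+r'(v^*)\Delta^2.
$$

The last integrand is therefore at least $Z\Delta^2/(2v^{*2})$. After time $\tau$ we have $p^*=0$ and $v\le\beta=v^*$, so $c(p-p^*)-\kappa\Delta\ge\kappa|\Delta|$.

The weighted cost of $(p,v)$ is thus at least that of $(p^*,v^*)$, and equality requires $v=v^*$. In that case (2) gives $p\ge p^*$, so equality also requires $p=p^*$. $\Box$

### 5.8. A convergent iteration

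We return to constant power limits. Write $\boldsymbol\xi=(\boldsymbol\kappa,\boldsymbol w)$. Let $\boldsymbol\rho(\boldsymbol p)$ be the vector of residuals $M_j[X_j-D_j(p_j)]$ and $E_k(\boldsymbol p)-\mathcal Q_k$, so that $\mathcal J=J+\boldsymbol\xi\cdot\boldsymbol\rho$.

Partition the coordinates of $\boldsymbol\xi$ into $B$ blocks and visit the blocks cyclically. At each step, hold the other blocks fixed and choose the current block so that

$$
\xi_i\ge0,\qquad \rho_i(\boldsymbol p(\boldsymbol\xi))\le0,\qquad \xi_i\,\rho_i(\boldsymbol p(\boldsymbol\xi))=0 \tag{16}
$$

for each of its coordinates. Evaluating $\boldsymbol p(\boldsymbol\xi)$ means solving $m$ separate convex single-train problems.

With the two blocks $\boldsymbol\kappa$ and $\boldsymbol w$, this is the alternating scheme suggested in [4], with the active constraints determined during each step.

**Theorem 6.** *Assume (R) for every train. Suppose that the timetable has slack and that every $\mathcal Q_k>0$. Then each step (16) has a solution. From any initial $\boldsymbol\xi\ge\boldsymbol0$, and for any choice of exact solutions, the generated speed profiles converge uniformly to the optimal profiles. If each block is a single coordinate, each step either sets that coordinate to zero or finds a root of a continuous nonincreasing function of one variable.*

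*Proof.* Let $d(\boldsymbol\xi)=\min\mathcal J$, a concave function. By the definition of the minimizers,

$$
(\boldsymbol\xi'-\boldsymbol\xi)\cdot\boldsymbol\rho(\boldsymbol p(\boldsymbol\xi'))\le d(\boldsymbol\xi')-d(\boldsymbol\xi)\le(\boldsymbol\xi'-\boldsymbol\xi)\cdot\boldsymbol\rho(\boldsymbol p(\boldsymbol\xi)).
$$

With Lemma 2, this shows that $d$ is $C^1$ on the nonnegative orthant with gradient $\boldsymbol\rho(\boldsymbol p(\boldsymbol\xi))$. The final assertion follows. It also follows that (16) holds precisely when the current block maximizes $d$.

As in the proof of Theorem 2, there is a point $\hat{\boldsymbol p}$ at which all residuals are negative. Hence $d(\boldsymbol\xi)\le J(\hat{\boldsymbol p})-\delta\|\boldsymbol\xi\|_1$ for some $\delta>0$, and the upper level sets of $d$ are compact. Each step is therefore solvable, the iterates are bounded, and their values increase to a limit $d_\infty$.

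From any sequence of complete cycles, extract a subsequence along which the $B+1$ successive iterates of the cycle converge to $\boldsymbol\xi^0,\ldots,\boldsymbol\xi^B$. All these limits have value $d_\infty$. Put $\boldsymbol p^b=\boldsymbol p(\boldsymbol\xi^b)$. By continuity, $\boldsymbol\xi^b$ satisfies (16) in block $b$, and it differs from $\boldsymbol\xi^{b-1}$ only in that block. Thus

$$
J(\boldsymbol p^b)+\boldsymbol\xi^{b-1}\cdot\boldsymbol\rho(\boldsymbol p^b)=d_\infty+(\boldsymbol\xi^{b-1}-\boldsymbol\xi^b)\cdot\boldsymbol\rho(\boldsymbol p^b)\le d(\boldsymbol\xi^{b-1}).
$$

Uniqueness in Lemma 2 gives $\boldsymbol p^b=\boldsymbol p^{b-1}$. Block $b$ of $\boldsymbol\xi^B$ equals block $b$ of $\boldsymbol\xi^b$, so $\boldsymbol\xi^B$ satisfies (16) in every coordinate. The common power vector therefore solves (13) and is the unique optimum.

By compactness the whole sequence of powers converges weak\* to the optimum. The speeds converge uniformly by Section 4.1. $\Box$

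**Example 1.** The examples in [4] use

$$
r(v)=6.75\times10^{-3}+5\times10^{-5}v^2,\qquad A=3,\qquad H_b=0.3.
$$

This resistance is convex. By Theorem 5, an exact solution of the equations for either of the two fleet examples in [4] is the unique global optimum. We have not recomputed the numerical values tabulated there. $\Box$

**Example 2.** With the same data and one train of unit mass, we construct an optimum that has a positive active cap and no speedhold on the capped interval.

The train accelerates from rest to a speed $V$ specified below, holds $V$ for any chosen time, and accelerates to $30$ m s$^{-1}$ at time $t_1$. It coasts to $28$ m s$^{-1}$ and accelerates back to $30$ m s$^{-1}$ at time $t_2$. It then coasts to $10$ m s$^{-1}$ and brakes. Let $X$ and $T$ be the resulting distance and time, and let $\mathcal Q_1$ be the energy used on $(t_1,t_2)$. Take $\mathcal Q_0$ large and $\mathcal Q_2=0$.

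By (2) and (5), $v+\zeta[p-\varphi(v)]$ is constant on each phase before braking. Working backwards gives $\zeta\approx12.882$ at $t_2$, $\zeta\approx12.051$ at the switch within $(t_1,t_2)$, and $\zeta\approx11.275$ at $t_1$. On the first interval,

$$
\zeta=\frac{C-v}{3-\varphi(v)},\qquad C\approx46.32.
$$

Let $V\approx24.4$ minimize this expression on $[0,30]$. There $\zeta\varphi'(V)=1$, so (5) also holds during the speedhold. With $\kappa=\varphi'(V)\approx0.0962$ and $w_0=0$, rule (11) holds on the first interval.

On $(t_1,t_2)$ the same first integrals give $\zeta>9.9$, and $\varphi'(v)>0.124$. By (5), $\zeta$ is increasing there. Hence (11) holds when $1+w_1$ is the value of $\kappa\zeta$ at the switch, which gives $w_1\approx0.159$. On the last interval take $w_2=\kappa/r(0)$.

By Theorem 2 this journey is the unique optimum. Its speed is at least $28$ m s$^{-1}$ throughout $(t_1,t_2)$, although the constrained driving speed given by (1) is only about $22.5$ m s$^{-1}$. $\Box$

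## 6. Conclusions

For trains on level track with constant power limits, monotonicity of $vr'(v)$ is exactly the condition under which every feasible fleet problem has a unique optimum. It is also exactly the condition under which the Pontryagin conditions are always sufficient. When it holds, the problem is convex in the power inputs. This gives the form of the optimal strategy when there is slack, and a convergent iteration when the caps are also positive.

For convex resistance and concave nondecreasing power curves we proved global optimality of strategies of speedhold type, but we have not classified the other strategies. Tracks with varying gradient are not covered. There the power balance depends on position, and the second variation (9) acquires a term whose sign is not controlled by (R).
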